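# THE CAPACITY OF A THRESHOLD DEVICE WHEN THE BETS MUST BE COMPUTED

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Cover [1] showed that a gambler who knows $n$ patterns in $d$-space, and bets on their classes in turn, can double his capital about $n(1-H(d/n))$ times if the classification is a linear threshold function and $n\ge 2d$. He read this as evidence that the capacity of a threshold device is $2d$. We ask where the capacity lies when the bets must be computed in polynomial time.

Let the patterns have $b$-bit coordinates, with $b$ at most polynomial in $d$. Assume that noisy linear equations over prime fields are hard, in both the dense and the sparse form (Hypothesis LPN of Section 1). Then the answer is $d^{2+o(1)}b$. For $d\le n\le d^{2-\epsilon}b$ we construct a random, linearly separable list of patterns on which every efficient gambler ends with at most $2^{o(n)}$ units, with high probability, although he is shown the whole list in order beforehand. For $n\ge d^{2+\epsilon}b$ a standard volume argument, which needs no hypothesis, wins $2^{n-o(n)}$ units on every separable list.

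Under the hypothesis, therefore, the capacity for binary patterns moves from $2d$ to $d^{2+o(1)}$. For rational patterns in general position it exceeds every polynomial in $d$.

## 1. Efficient Gambling

Logarithms are to base 2, and $H$ is the binary entropy function. Let $G(d,b)=\{0,1,\ldots,2^b-1\}^d$. Limits are taken as $d\to\infty$, and $n$ and $b$ are always bounded by polynomials in $d$.

The gambler is shown a list $D=(x_1,\ldots,x_n)$ of patterns. The classes $y_t=f(x_t)\in\{-1,+1\}$ come from an unknown linear threshold function, so that $f(x)=+1$ exactly when $w\cdot x\ge T$. Knowing $D$ and $y_1,\ldots,y_{t-1}$, he divides his capital between the two classes in fractions $p_t(+1)$ and $p_t(-1)$. His capital is then

$$S_t=2p_t(y_t)S_{t-1},\qquad S_0=1 .$$

A scheme is *efficient* if its fractions are rational and are computed by circuits of size polynomial in $d$, which may toss coins. This includes every randomized polynomial-time algorithm.

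**Example 1.** Let $F$ be the set of linear threshold functions on $D$. Cover's scheme bets in proportion to the numbers of surviving members of $F$, and wins $2^n/|F|$ in every order. Since $|F|\le 2\sum_{k\le d}\binom{n-1}{k}$ by [2], it achieves

$$S_n\ge 2^{\,n(1-H(d/n))-1},\qquad n\ge 2d .$$

Membership in $F$ can be tested by linear programming. If P = NP, approximate counting [3] therefore wins half of $2^n/|F|$ efficiently. A negative result must rest on some hypothesis.

**Def.** A *problem* consists, for each large $d$, of random integer vectors $x_1,\ldots,x_n,w$, of total length polynomial in $d$, with $w\cdot x_t\ne0$ for all $t$. Its classes are $y_t=\operatorname{sign}(w\cdot x_t)$. It has *height* $L$ if all entries are less than $2^L$ in absolute value.

A *predictor* is a circuit which produces a guess $\varphi_t\in\{-1,+1\}$ from $t$, all the patterns, and $y_1,\ldots,y_{t-1}$. Its *advantage* is $\frac1n\sum_t E[y_t\varphi_t]$. The problem has *edge at most* $\eta$ if, for every constant $c$, the largest advantage of a predictor of size $d^c$ is at most $\eta+o(1)$. Coin tosses do not help a predictor, since they can be fixed at their best values.

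**Example 2.** Let $x_1,\ldots,x_k$ be the unit vectors of $k$-space, and let $w$ be uniform on $\{-1,+1\}^k$. This problem has edge 0.

Two random strings, depending on a parameter $m$, are *indistinguishable* if for every $c$ the probabilities with which a circuit of size $m^c$ accepts them differ by $o(m^{-c})$, uniformly over such circuits. Our $m$ will always lie between two fixed positive powers of $d$, so either may serve as the parameter.

**Hypothesis LPN.** There is an integer $\kappa$ with the following property. Fix an integer $c\ge1$ and a noise rate $0<\tau<1$. For each $m$ and each prime $q\le 2^{m^c}$ there is a random $m^c\times m$ matrix $C$ over $\mathbb Z_q$ such that:

i) $(C,Ca+e)$ and $(C,u)$ are indistinguishable, uniformly in $q$. Here $C,a,e,u$ are independent, and $a$ and $u$ are uniform. The entries of $e$ are independent, each being 0 with probability $1-\tau$ and uniform otherwise.

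ii) If $q\le m^3$, every row of $C$ has at most $\kappa c$ nonzero entries.

For large $q$ one may take $C$ uniform. This is the assumption of learning parity with noise over large fields [4], [5]. For small $q$ it is the sparse form of that assumption [6], [7], [8], in which one takes a random sparse matrix with no short dependence among its rows. The known efficient attacks on rows of weight $t$ need about $m^{t/2}$ rows, which suggests that $\kappa=3$ will do. We use only constant noise rates and hardness against circuits of polynomial size.

## 2. The Main Theorem

**Theorem 1.** *Assume Hypothesis LPN. Fix $0<\epsilon<1$, let $b\ge1$ be polynomially bounded, and let $d\le n\le d^{2-\epsilon}b$. For all large $d$ there is a random list $D$ of $n$ distinct patterns in $G(d,b)$, together with a linear threshold function $f$, such that:*

*a) every predictor of polynomial size makes at least $(\frac12-o(1))n$ errors on average;*

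*b) every efficient scheme has $E\log(1+S_n)=o(n)$.*

*In particular, $S_n\le 2^{o(n)}$ with probability tending to 1.*

**Remark.** Prediction on a list known in advance was studied in [9], and its cost in calls to a consistency or minimization oracle in [10], [11]. Blum [12] gave a class, built for the purpose on an exponentially large domain, which is easy to learn from random examples and cryptographically hard to learn in a hostile order. The closest result on threshold functions is Daniely's [13]. Under an assumption about sparse parities, he showed that no efficient learner does appreciably better than chance when a small fraction of the classes may be wrong. Here no class is wrong, and linear programming finds a consistent hyperplane at every step. Lemma 1 borrows his interpolation of parity.

To move the capacity, nearly every class must be made unpredictable. We shall play Example 2 many times on the same coordinates, storing each new weight vector in lower digits than the last. A pattern can reach the lower digits only if the contribution of the higher digits is subtracted. That correction would betray the earlier classes to anyone who reads the list ahead, so we encipher it. The threshold device must then decipher it with a single inner product.

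Fix a number of messages $J=d^{c_0}$, where $c_0$ is any positive integer.

**Def.** A *linear cipher* for a set $I$ of integers containing 0 has a random secret $\omega$. The secret determines a key $v\in\mathbb Z^N$ and code vectors $X_i(M)\in\mathbb Z^N$, for $1\le i\le J$ and $M\in I$. We require:

i) For each fixed $\omega$, the map $(i,M)\mapsto X_i(M)$ is computed by a circuit whose size is bounded by one polynomial in $d$.

ii) $P\{v\cdot X_i(M)\ne M\}\le\eta$ for every $i$ and $M$.

iii) The lists $(X_i(M_i))_{i\le J}$ and $(X_i(0))_{i\le J}$ are indistinguishable, uniformly in $M_1,\ldots,M_J\in I$.

We call $N$ the *dimension* and $\eta$ the *error*. The *height* bounds the entries of $v$ and of the code vectors, as before. The inner product in ii) is taken over the integers, with no reduction modulo anything.

Hypothesis LPN is assumed in the three lemmas. Implied constants may depend on all the fixed parameters.

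**Lemma 1.** *For constants $Q\ge2$ and $\delta,\eta>0$, there is a linear cipher for $\{0,\ldots,Q-1\}$ with error $\eta$, dimension at most $d^\delta$, and height $O(1)$.*

*Proof.* First let $Q=2$. We may suppose $\eta<1$. Put $\tau=\eta/2$, let $c$ be a large integer, and set

$$m=\lceil J^{1/c}\rceil,\qquad \rho=\left\lceil\sqrt{\kappa c\ln(2/\tau)}\right\rceil .$$

The secret is the triple $(C,a,e)$ of the hypothesis, with $q=2$. Regard $a$ as a vector of integers 0 and 1. The key lists the products $\prod_{j\in U}a_j$ over all $U\subseteq\{1,\ldots,m\}$ with $|U|\le2\rho$, including the empty product.

Let row $i$ of $C$ have support $V_i$, and put $\sigma_i=\sum_{j\in V_i}a_j$. Since $|V_i|\le\kappa c$, Hoeffding's inequality gives

$$P\{|\sigma_i-|V_i|/2|>\rho\}\le 2\exp(-2\rho^2/(\kappa c))\le\tau .$$

Let $P_i$ be the polynomial of least degree which equals $\sigma\bmod 2$ at every integer $\sigma$ within $\rho$ of $|V_i|/2$. Its degree is at most $2\rho$. The nodes are consecutive integers, so Newton's formula shows that $P_i$ is integer-valued on all integers. It is therefore an integer combination of the $\binom{\sigma}{l}$, $l\le2\rho$. Moreover,

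$$\binom{\sigma_i}{l}=\sum_{U\subseteq V_i,\ |U|=l}\ \prod_{j\in U}a_j .$$

Thus $P_i(\sigma_i)$ is a linear form in the key. Its coefficients are integers which depend only on $V_i$ and are bounded by a constant.

To encipher $M$, put $z_i=(M+\sigma_i+e_i)\bmod 2$, and let $X_i(M)$ be the coefficient vector of the form

$$z_i+(1-2z_i)P_i(\sigma_i).$$

This form equals $M$ whenever $e_i=0$ and $\sigma_i$ is a node. The error is therefore at most $2\tau$. The code vectors are efficiently computed from $(C,z)$, which for any fixed messages is indistinguishable from $(C,u)$. This proves i) and iii).

The dimension is at most $(m+1)^{2\rho}=O(d^{2\rho c_0/c})$. Since $\rho=O(\sqrt c)$, the exponent can be made as small as we please by the choice of $c$.

For general $Q$, encipher the $\lceil\log Q\rceil$ binary digits of $M$ with independent secrets, each with error $\eta/\lceil\log Q\rceil$. Concatenate the code vectors, and multiply the key for each digit by its place value. ∎

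**Lemma 2.** *Let $\ell$ be polynomially bounded, and fix $\delta,\eta>0$. There is a linear cipher for $\{M:|M|<2^\ell\}$ with error $\eta$, dimension at most $d^\delta$, and height $O(\ell+\log d)$.*

*Proof.* We encipher modulo a prime and pass the carry to a cipher for shorter messages.

*The carry step.* Let $q\ge Q$ be prime, and take $(C,a,e)$ from the hypothesis, with at least $J$ rows $C_i$. Suppose that $a$ determines a vector $A\in\{0,\ldots,q-1\}^{N_1}$. Suppose also that from $C_i$ we can efficiently compute a vector $\xi_i$ of nonnegative integers with

$$\xi_i\cdot A\equiv C_i\cdot a \pmod q,\qquad \|\xi_i\|_1<Q'. \tag{1}$$

Let $(v',X')$ be an independent cipher for $\{0,\ldots,Q'-1\}$, with error $\eta'$. For $0\le M<Q$ define

$$z_i=(M+C_i\cdot a+e_i)\bmod q,\qquad g_i=\left\lfloor\frac{M+\xi_i\cdot A}{q}\right\rfloor .$$

Then $0\le g_i\le\|\xi_i\|_1<Q'$, so we may set

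$$X_i(M)=\big(z_i,\ \xi_i,\ X_i'(g_i)\big),\qquad v=(1,\ -A,\ qv').$$

If $e_i=0$ and the carry $g_i$ is deciphered correctly, then

$$v\cdot X_i(M)=z_i-\xi_i\cdot A+qg_i=M .$$

The carry is independent of the secret of $X'$. The error is therefore at most $\tau+\eta'$.

Property i) is clear. For iii), first condition on $(C,a,e)$. This fixes the carries, so the $X_i'(g_i)$ may be replaced by the $X_i'(0)$. The latter are independent of $(C,a,e)$, so the hypothesis now lets us replace $z$ by a uniform vector. What remains does not depend on the messages.

The step adds $1+N_1$ to the dimension and multiplies the old key by $q$. We use two ways of satisfying (1).

*Digits* (a device familiar from [14]). Put $R=\lceil q^{1/m}\rceil$. Let $\xi_i$ list the $m$ base-$R$ digits of each entry of $C_i$, and let $A$ list the residues $R^la_j\bmod q$ for $0\le l<m$. Here $N_1=m^2$ and $Q'=m^2R$.

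*Tables*, for $q\le m^3$. Let $A$ list the residues $\alpha a_j\bmod q$ for $1\le\alpha<q$. Let $\xi_i$ have a 1 in position $(j,C_{ij})$ for each nonzero entry $C_{ij}$, and 0 elsewhere. Here $N_1\le mq$ and $Q'=\kappa c+1$.

*The chain of steps.* Put $m=\lceil d^{\delta/4}\rceil$, and choose a constant $c$ with $J\le m^c$ and $\ell+2\le m^c$. Start from $Q_0=2^{\ell+1}$. Given $Q_r$, choose a prime $q_r\in[Q_r,2Q_r]$, and for $r\le c$ put $Q_{r+1}=m^2\lceil q_r^{1/m}\rceil$. Then $\log q_0\le m^c$ and

$$\log q_{r+1}\le\frac{\log q_r}{m}+2\log m+2 .$$

Hence $\log q_r\le m^{c-r}+4\log m+4$. For large $m$, all these primes are at most $2^{m^c}$, and $q_c\le2^m$. It follows that $Q_{c+1}=2m^2$ and $q_{c+1}\le4m^2\le m^3$.

Use digits with $q_0,\ldots,q_c$, and tables with $q_{c+1}$. The last carry lies in $\{0,\ldots,\kappa c\}$, and we encipher it by Lemma 1 in dimension at most $d^{\delta/2}$. Allow error $\eta/(c+3)$ at each of these $c+3$ stages. The total dimension is $O(m^3)+d^{\delta/2}=o(d^\delta)$. The height is $O(\sum_r\log q_r)=O(\ell+\log d)$.

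Finally, for a signed message $M$, encipher $M+2^\ell$, append $-2^\ell$ to the code vector, and append 1 to the key. ∎

The next lemma multiplies the number of patterns while only adding to the dimension.

**Lemma 3.** *Suppose a problem has $n$ patterns, dimension $r\le d$, height $L\ge\log d$, and edge at most $\eta_0$. Let the integers $L$ and $s$ be polynomially bounded, and fix $\delta,\eta>0$. Then there is a problem with $sn$ patterns, dimension at most $r+sd^\delta$, height $O(sL)$, and edge at most $\eta_0+2\eta$. The first $r$ coordinates of each new pattern form a pattern of the old problem.*

*Proof.* Take $s$ independent copies $(x^j_1,\ldots,x^j_n,w^j)$ of the problem, with classes $y^j_t$. Put $B=2^{3L}$, so that $|w^i\cdot x^j_t|\le B-1$ for all $i,j,t$. Define the messages

$$M_{jt}=\sum_{i<j}B^{\,j-1-i}\,w^i\cdot x^j_t .$$

They satisfy $|M_{jt}|<B^s$. Take $s$ ciphers $(v^j,X^j)$ from Lemma 2, with $J\ge n$ and $\ell=3Ls$. Their secrets $\omega_1,\ldots,\omega_s$ are independent of each other and of the copies.

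The new patterns are presented in rounds $j=1,\ldots,s$. The $t$-th pattern of round $j$ is

$$\hat x_{jt}=\big(x^j_t,\ 0,\ldots,0,\ X^j_t(M_{jt}),\ 0,\ldots,0\big),$$

where the code vector occupies the $j$-th of $s$ new blocks of coordinates. The new weight vector is

$$\hat w=\Big(\sum_{i=1}^sB^{s-i}w^i,\ -B^sv^1,\ -B^{s-1}v^2,\ \ldots,\ -Bv^s\Big).$$

The dimension and height are as stated. Write $\Delta_{jt}=M_{jt}-v^j\cdot X^j_t(M_{jt})$, which is an integer. Then

$$\hat w\cdot\hat x_{jt}=B^{s-j+1}\Delta_{jt}+B^{s-j}\,w^j\cdot x^j_t+\sum_{i>j}B^{s-i}\,w^i\cdot x^j_t .$$

All coefficients after the first are at most $B-1$ in absolute value, so the first nonzero coefficient decides the sign. The new class is therefore

$$\hat y_{jt}=\begin{cases}y^j_t,&\Delta_{jt}=0,\\ \operatorname{sign}\Delta_{jt},&\Delta_{jt}\ne0.\end{cases}\tag{2}$$

Note that $\Delta_{jt}$ does not involve $w^j$ or any later copy. A failure of the cipher thus gives away nothing about the weights still in play.

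Fix a predictor of polynomial size, and let $\varphi_{jt}$ be its guess at $\hat x_{jt}$. Since $M_{jt}$ is independent of $\omega_j$, we have $P\{\Delta_{jt}\ne0\}\le\eta$. Hence

$$E[\hat y_{jt}\varphi_{jt}]\le E[y^j_t\varphi_{jt}]+2\eta. \tag{3}$$

Let $\varphi'_{jt}$ be the guess obtained when the code vectors of all rounds after $j$ are replaced by those of the message 0, the other inputs being unchanged. Condition on all the copies and on $\omega_1,\ldots,\omega_j$. By (2), this fixes $y^j_t$, every message, and every input of the predictor except the code vectors of the later rounds. Those rounds have independent secrets. Replacing them one round at a time and using iii), we obtain, uniformly in $j$ and $t$,

$$E[y^j_t\varphi_{jt}]=E[y^j_t\varphi'_{jt}]+o(1). \tag{4}$$

Now condition instead on all the secrets and on all copies except the $j$-th. The patterns and classes of the earlier rounds become constants. So do the modified patterns of the later rounds. The messages of round $j$ become fixed linear functions of $x^j_1,\ldots,x^j_n$.

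From these patterns a circuit of polynomial size can compute the code vectors of round $j$ and the numbers $\Delta_{j1},\ldots,\Delta_{jn}$. Given also $y^j_1,\ldots,y^j_{t-1}$, it can compute $\hat y_{j1},\ldots,\hat y_{j,t-1}$ by (2). Thus $\varphi'_{j1},\ldots,\varphi'_{jn}$ are the guesses of a predictor for the $j$-th copy. The distribution of that copy is unaffected by the conditioning, and the bound on the size of the predictor does not depend on the values fixed. Consequently

$$\frac1n\sum_tE[y^j_t\varphi'_{jt}]\le\eta_0+o(1), \tag{5}$$

uniformly in $j$. Combine (3), (4) and (5), and average over $j$. ∎

*Proof of Theorem 1.* Choose a constant integer $h$ with $n\le d^{h\epsilon/4}$, and put

$$k=\lfloor d/2\rfloor,\qquad s=\lceil(n/k)^{1/h}\rceil .$$

Then $s\le2d^{\epsilon/4}$ and $n\le ks^h\le2^hn$.

Fix $\eta>0$. Start with Example 2, taking its height to be $\lceil\log d\rceil$, and apply Lemma 3 a total of $h$ times with $\delta=\epsilon/4$. We obtain a problem with $ks^h$ patterns and edge at most $2h\eta$. The first $k$ coordinates of its patterns are binary. There are $O(d^{\epsilon/2})$ further coordinates, so the dimension stays below $d$ throughout. The height is

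$$L=O(s^h\log d)=O(d^{1-\epsilon}b\log d).$$

Keep only the first $n$ patterns. A predictor for these extends to the whole problem by tossing coins, so the edge is now at most $2^{h+1}h\eta$.

We next bring the patterns into $G(d,b)$. For each of the further coordinates, write its positive and negative parts in base $2^b$. Give each digit its own coordinate, whose weight is the old weight times the signed place value. This preserves every inner product. The number of coordinates used for the digits is

$$O\big(d^{\epsilon/2}\lceil L/b\rceil\big)=O(d^{1-\epsilon/2}\log d)=o(d).$$

Append a binary serial number, with weights zero, to make the patterns distinct, and pad with zeros to dimension $d$. The new patterns are efficiently computed from the old, so the edge does not increase.

Here $h$ does not depend on $\eta$. For every integer $i\ge1$ there is therefore a $d_i$ such that, for $d\ge d_i$, we have a problem with $n$ patterns in $G(d,b)$ on which predictors of size $d^i$ have advantage at most $1/i$. Take the $d_i$ strictly increasing, and for each $d$ use the largest $i$ with $d_i\le d$. The resulting problem has edge 0. A predictor with advantage $\alpha$ makes $(1-\alpha)n/2$ errors on average, so a) follows.

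For b), take an efficient scheme and let it hold half of its initial unit in cash. That is, bet

$$p_t'(y)=\frac{\frac12+S_{t-1}p_t(y)}{1+S_{t-1}} .$$

This scheme is efficient, and its capital is $(1+S_t)/2$. Consider the predictor that guesses $+1$ with probability $p'_t(+1)$, to within $1/d$. Its advantage is $\frac1n\sum_tE[2p'_t(y_t)-1]+O(1/d)$, and this is at most $o(1)$. Since $\ln x\le x-1$,

$$E\ln\frac{1+S_n}{2}=\sum_tE\ln\big(2p'_t(y_t)\big)\le\sum_tE[2p'_t(y_t)-1]\le o(n).$$

This proves b). The last assertion follows from Markov's inequality, because $\log(1+S_n)\ge0$. ∎

The range of Theorem 1 is nearly the largest possible. The following is the volume argument of Maass and Turán [15], put in gambling form.

**Theorem 2.** *There is a randomized polynomial-time scheme which, for every list in $G(d,b)$ and every linear threshold function, achieves*

$$S_n\ge2^{\,n-O(d^2(b+\log d))}$$

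*with probability at least $1-2^{-d}$.*

*Proof.* After lowering $T$ slightly and rescaling, we see that the system

$$y_t(w\cdot x_t-T)\ge1,\qquad t=1,\ldots,n, \tag{6}$$

has a solution. Cramer's rule, applied on a minimal face of the solution set, gives a solution whose entries are at most $W=(d+1)!\,2^{b(d+1)}$ in absolute value. Changing each entry by at most $\gamma=2^{-b-1}/(d+1)$ changes no class. So the vectors $(w,T)$ that produce $f$ fill at least a fraction

$$\left(\frac{\gamma}{W+1}\right)^{d+1}=2^{-O(d^2(b+\log d))}$$

of the cube $[-W-1,W+1]^{d+1}$.

The pattern $x_t$ cuts the part of this cube consistent with the past into two polytopes, one for each class. Bet in proportion to their volumes. The product of the bets telescopes, so $S_n$ is at least $2^n$ times the displayed fraction.

Zero volumes are recognized by linear programming. By [16], the other volumes can be estimated in polynomial time to within a factor $1+1/(4n)$, each with failure probability at most $2^{-d}/(2n)$. Using the estimates costs at most a factor $(1+1/(4n))^{2n}<2$. ∎

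### Applications and Examples.

The negative statements below all assume Hypothesis LPN.

**1.** Let the patterns be binary, with $n=\lfloor d^{2-\epsilon}\rfloor$. On the list of Theorem 1, Cover's gambler doubles his capital $n-O(d\log d)$ times. An efficient gambler with the same information doubles it at most $o(n)$ times.

**2.** Let $n=d^c$ for any fixed positive integer $c$. The conclusions of Theorem 1 then hold for a list of rational patterns of polynomial length in general position.

To see this, take $b=n$ and replace $x_t$ by $x_t+\zeta(t,t^2,\ldots,t^d)$. Each determinant that tests the linear independence of $d$ patterns, or the affine independence of $d+1$, is a polynomial in $\zeta$. Its coefficients are integers of polynomial length, and its leading coefficient is a nonzero multiple of a Vandermonde determinant. It therefore does not vanish at $\zeta=2^{-d^{c'}}$, for a large enough constant $c'$. By (6) and the bound $W$, a large $c'$ also leaves all classes unchanged. The new list is efficiently computed from the old, so it is no easier to bet on.

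**3.** Let $(w,T)$ be the solution of (6) with least Euclidean norm. By the optimality conditions and Carathéodory's theorem, it is also the least solution of some $d+1$ or fewer of the inequalities. These can be found, and solved, in polynomial time [17]. Thus, given $D$, the function $f$ has a description of $O(d\log n)$ bits which is both written and read efficiently. Theorem 1 shows that even a description of this kind cannot be turned efficiently into a positive doubling rate.

**4.** The order of presentation matters. Suppose the patterns come in random order, and predict with the least solution for the patterns already classified. By Application 3 and the usual leave-one-out argument, the $t$-th prediction is wrong with probability at most $(d+1)/t$. Staking the fraction $t/(t+1)$ on it gives $E\log S_n\ge n-O(d\log^2n)$. So the lists of Theorem 1 become profitable when shuffled, once $n$ is much larger than $d\log^2d$.

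**5.** Qian, Rakhlin and Zhivotovskiy [18] obtain regret $O(d\log n)$ for logistic regression on known patterns, with no bound on the weights. Their method takes time exponential in $d$ in the worst case. The lists of Theorem 1 are strictly separated by a hyperplane through the origin, so the infimum of the logistic loss is zero. A forecaster's loss is $n-\log S_n$ bits. Hence, for every fixed $c$ and $n=b=d^c$, every efficient forecaster has expected regret at least $n-o(n)$ bits. Always announcing probability $\frac12$ has regret $n$.

### Final Theorem.

Theorems 1 and 2 together locate the capacity.

**Theorem.** *Let $n$ and $b$ be polynomially bounded in $d$, and fix $0<\epsilon<1$ and $\alpha>0$.*

*If $n\ge d^{2+\epsilon}b$, some efficient scheme wins $2^{n-o(n)}$ units, with probability tending to 1, on every linearly separable list of $n$ patterns in $G(d,b)$.*

*If $d\le n\le d^{2-\epsilon}b$ and Hypothesis LPN holds, then for every efficient scheme and all large $d$ there is such a list on which $P\{S_n\ge2^{\alpha n}\}<\alpha$.*

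The first statement is Theorem 2. The second follows from Theorem 1 b) by Markov's inequality and averaging over the lists.

**Comment.** A linear threshold function has two natural descriptions. One gives its position among the separable dichotomies of $D$ and takes about $nH(d/n)$ bits. The other writes out its weights and takes $O(d^2(b+\log d))$ bits. The gambler of [1] pays for the first. Under Hypothesis LPN, and in the worst case, an efficient gambler pays for the second, to within a factor $d^{o(1)}$. We do not know whether that factor can be reduced to a constant.
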